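# When Held-Out Estimation Overfits in Data-Oriented Parsing

Claude

*Autonomous unpublished manuscript*

ABSTRACT

In Data-Oriented Parsing (DOP), maximum likelihood gives probability zero to every tree outside the treebank. The remedy of Zollmann and Sima'an takes fragments from one part of the treebank and fits their weights to the other part. Their estimator DOP\* approximates this fit by using shortest derivations only.

We show that the exact fit can still overfit. Let $n$ trees be drawn from a subcritical probabilistic context-free grammar with a non-recursive start symbol and exponentially many trees. The unseen trees then have probability $n^{-\theta+o(1)}$ for some $0<\theta<1$. Exact held-out maximum likelihood comes within divergence $n^{-\theta^*+o(1)}$ of the held-out relative frequencies, and leaves at most that much mass for unseen trees. We give a formula for $\theta^*$ and, when $\theta^*<1$, a matching lower bound on the divergence of every weight function. We also characterize the grammars with $\theta^*>\theta$, which include all those without linear recursion. For a grammar with six rules, $\theta^*=1$ while $\theta$ can be arbitrarily small.

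On the same sources, DOP\* leaves mass $n^{-\theta+o(1)}$ for unseen trees, however ties are resolved. If the likelihood includes derivations that are longer than the shortest by $o(\log n)$, the divergence has exponent $\theta$. When $\theta^*>\theta$, any slack of order $\log n$ already causes overfitting by a power of $n$.

Keywords: statistical parsing, Data-Oriented Parsing, held-out estimation, missing mass

## 1. Motivation

A treebank contains only a small part of a language. A probabilistic grammar acquired from it must therefore leave some probability for trees that it has not seen. The true probability of these trees is called the *missing mass* [6]. An estimator that leaves them a vanishing fraction of this amount overfits, even if it is consistent.

The danger is acute in Data-Oriented Parsing [1], where every fragment of a training tree, including the tree itself, is a production. Zollmann and Sima'an [13] address it in two steps. First, they extract the fragments from one part of the treebank and ask for the weights that maximize the likelihood of the other part. Second, to obtain a closed form, they score each held-out tree by its shortest derivation. They credit the first step with preventing overfitting and treat the second as a simplifying assumption. They close by proposing to admit somewhat longer derivations as well.

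This paper asks how far their estimator can be moved toward the exact held-out optimum. We take the favourable case in which the source is itself a probabilistic context-free grammar (PCFG). We assume that it is subcritical, has a non-recursive start symbol and has exponentially many trees. For $n$ training trees, the missing mass is then $n^{-\theta+o(1)}$. We prove the following.

- The exact held-out optimum leaves at most $n^{-\theta^*+o(1)}$ for unseen trees, for an exponent $\theta^*$ defined from the grammar. A spectral condition decides whether $\theta^*>\theta$. It holds whenever the grammar has no linear recursion.
- If $\theta^*<1$, the smallest possible divergence from the held-out relative frequencies is exactly $n^{-\theta^*+o(1)}$.
- DOP\* leaves $n^{-\theta+o(1)}$ for unseen trees, under every treatment of ties.
- If $\theta^*>\theta$, the exponent of the divergence departs from $\theta$ when the permitted excess in derivation length reaches order $\log n$.

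On these grammars, then, solving the held-out problem exactly loses a property that its approximation has. The reason is that a nonterminal can put almost all its weight on one small subtree. A substitution site with that label then stands for this subtree. With many such sites, a fragment of one tree can store a different tree exactly.

Section 2 fixes notation and the measures of overfitting. Section 3 describes the estimators and earlier work. Section 4 defines and compares the exponents. Section 5 proves the upper and lower bounds for held-out maximum likelihood. Section 6 treats shortest and nearly shortest derivations, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Notation

A *fragment* is a finite tree built from context-free rules. Its nonterminal leaves are its *sites*, and its *size* $|f|$ is its number of rule occurrences. From now on, a *tree* is a fragment without sites, and a *node* is a node with a nonterminal label. A tree is determined by the list of its rules in preorder. The set of *parse trees*, those whose root is the start symbol $S$, is $\Omega$.

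A *context* $c$ is a fragment with one site, and $c\circ f$ is the result of substituting $f$ there. A *loop* is a context of positive size whose root and site have the same label. Its *spine* consists of the proper ancestors of the site.

The treebank TB consists of $n$ independent parse trees. For a fixed $\alpha\in(0,1)$, the last $m=\lceil\alpha n\rceil$ form the *held-out corpus* HC and the others form the *extraction corpus* EC. We write $\mathit{rf}(t)$ for the relative frequency of $t$ in HC.

A *weight function* $\pi$ gives nonnegative weights to the fragments of positive size that occur in EC, with total at most one for each root label. Requiring total exactly one would not change any maximal likelihood. A *derivation* of $t$ cuts $t$ into fragments, which we list in leftmost order. Its *length* is their number and its probability is the product of their weights. The sum over all derivations is $p_\pi(t)$, and $\sum_t p_\pi(t)\le1$.

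Logarithms are natural, and *w.h.p.* means with probability tending to one as $n\to\infty$. For a random quantity, $X\le n^{-\lambda+o(1)}$ means that for each $\varepsilon>0$, w.h.p. $X\le n^{-\lambda+\varepsilon}$. Lower bounds and equalities are read in the same way. Every such statement about an estimator holds simultaneously for all maximizers and all resolutions of ties. Implicit constants may depend on everything except $n$ and the treebank.

### 2.2. Sources

Throughout, the trees are drawn from a fixed PCFG, and all fragments are built from its rules. Let $P(f)$ be the product of the rule probabilities in $f$, and let $P_{\min}$ be the smallest rule probability. All results assume the following.

- **(A1)** There are finitely many rules, all of positive probability. Every nonterminal occurs in a parse tree, and $S$ occurs on no right-hand side.
- **(A2)** The grammar is subcritical: $P$ is a probability distribution on $\Omega$, and $\sum_{t\in\Omega}P(t)z^{|t|}<\infty$ for some $z>1$.
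- **(A3)** The number of parse trees of size at most $h$ grows exponentially in $h$.

The consistency proof in [13] also uses the condition on $S$. Assumption (A2) holds when the matrix of expected offspring numbers has spectral radius below one, as it does for PCFGs read off a treebank by relative frequency [3].

For each nonterminal $A$, fix a context $c_A$ with root $S$ and site $A$, and a tree $s_A$ with root $A$. A fragment $f$ with root $A$ occurs in a random parse tree $t$ with probability between $P(c_A)P(f)$ and $\mathbb E|t|\cdot P(f)$. If $A=S$, the probability is exactly $P(f)$.

**Lemma 2.1** *There is a constant $k$ such that, w.h.p., every tree in* HC *has size $O(\log n)$ and has a derivation of length at most $k$ from fragments of* EC.

*Proof.* The size bound follows from (A2) and a union bound. Let $b$ bound the number of nonterminals on a right-hand side. Put $h=\lfloor\eta\log n\rfloor$, with $\eta>0$ so small that $P_{\min}^{bh+1}\ge n^{-1/2}$ for large $n$. There are $n^{O(1)}$ fragments of size at most $bh+1$. Each is absent from EC with probability exponentially small in $\sqrt n$, so w.h.p. all of them occur.

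Given $t$, repeatedly detach a minimal subtree of the remaining fragment that has more than $h$ rules. It has at most $bh+1$ rules. This gives a derivation of length at most $|t|/h+1=O(1)$. □

The letter $k$ denotes this constant from now on.

### 2.3. Measures of Overfitting

The missing mass and the *reserved mass* of $\pi$ are
$$\mu=\sum_{t\notin \mathrm{TB}}P(t),\qquad R(\pi)=\sum_{t\notin \mathrm{TB}}p_\pi(t).$$
The *divergence* of $\pi$ measures how far it is from simply reproducing HC:
$$D(\pi)=\sum_{t:\,\mathit{rf}(t)>0}\mathit{rf}(t)\log\frac{\mathit{rf}(t)}{p_\pi(t)}.$$
When every held-out tree is derivable, maximizing the held-out likelihood is the same as minimizing $D$.

The function $x-1-\log x$ is nonnegative, and it exceeds $1/6$ for $x\le1/2$. Applying this to $x=p_\pi(t)/\mathit{rf}(t)$ gives
$$(1)\qquad D(\pi)\ \ge\ \sum_{t\notin\mathrm{HC}}p_\pi(t)+\frac16\sum_{t:\ p_\pi(t)\le \mathit{rf}(t)/2}\mathit{rf}(t).$$
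In particular, $R(\pi)\le D(\pi)$.

## 3. Overview of Held-Out Estimation for DOP

### 3.1. The Estimators

In **DOP\***, each occurrence of a derivable tree in HC distributes one unit of count among its shortest derivations. The resulting fragment counts are normalized for each root label. We allow the unit to be distributed in any way, depending on the whole treebank. This covers all treatments of ties permitted in [13].

Fix a *slack* $\sigma\in\{0,1,\dots,\infty\}$. A derivation from fragments of EC is *$\sigma$-short* if its length exceeds the minimum for its tree by at most $\sigma$. Let $p^\sigma_\pi(t)$ be the total probability of the $\sigma$-short derivations of $t$. We write $\mathrm{ML}_\sigma$ for any weight function that maximizes the product of $p^\sigma_\pi(t)$ over the derivable trees of HC, counted with multiplicity. Fragments that occur in none of these derivations are discarded.

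Thus $\mathrm{ML}_\infty$ is exact held-out maximum likelihood, which is problem (6) of [13]. The concluding section of [13] proposes a finite slack without specifying how the derivations are to be combined. The estimator $\mathrm{ML}_\sigma$ is the likelihood version of that proposal.

### 3.2. Earlier Work

Johnson [7] proved that the original DOP estimator is inconsistent. Prescher et al. [12] discuss the complete overfitting of ordinary maximum likelihood. Zollmann and Sima'an [13] prove that unbiased estimators also overfit completely, and that DOP\* is consistent. Zuidema [14] shows that DOP estimators can fail to recover the weights of the generating grammar. Mylonakis and Sima'an [10, 11] develop cross-validated likelihood as a training objective for fragment models in translation. We know of no earlier work that determines the rate of the reserved mass or of the divergence for a held-out DOP estimator.

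The closest precedent for our mechanism is the observation of DeNero et al. [5] that hidden segmentations let a phrase translation model make its conditional distributions nearly deterministic. We show that a mechanism of this kind survives the held-out split. Power laws such as Corollary 4.3 are familiar for random strings [4], and their link to unseen outcomes belongs to the theory of infinite urn schemes [8]. The lower bound in Section 5.2 uses a rectangle argument of the kind common in communication complexity [9].

## 4. Defaults and Their Exponents

### 4.1. Default Subtrees

A *default assignment* $d$ chooses, for some of the nonterminals $A\ne S$, one tree $d_A$ with root $A$. The *pruned* fragment $f^d$ is obtained from $f$ by turning every maximal subtree that is a default into a site. For $0\le\lambda\le1$, put
$$(2)\qquad Z_d(\lambda)=\sum_{t\in\Omega}P(t)\,P(t^d)^{-\lambda},\qquad \theta_d=\sup\{\lambda\in[0,1]:Z_d(\lambda)<\infty\}.$$
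For the empty assignment we write $Z(\lambda)=\sum_tP(t)^{1-\lambda}$ and $\theta$. Finally, define
$$\theta^*=\sup_d\theta_d .$$

Since $P(t^d)\ge P(t)$, we have $\theta\le\theta_d$. Since $P(t)\ge P_{\min}^{|t|}$, assumption (A2) gives $\theta>0$ and (A3) gives $\theta<1$.

For $0<y\le1$ and $0\le\lambda\le1$, we have $(1-y)^N\le e^{-Ny}\le(Ny)^{-\lambda}$. Hence a held-out tree $t$ satisfies
$$(3)\qquad \mathbb P(t^d\text{ does not occur in EC})\le(n-m)^{-\lambda}Z_d(\lambda).$$

**Example** Fix $0<x<1$. Each grammar in Table 1 also has the rules $S\to A$ and $A\to e$, the latter with probability $1-x$. In each, the words $a$ and $b$ are equally likely. A given string of $\ell$ such words, followed by $e$, has probability $(1-x)(x/2)^\ell$. All three grammars therefore have the same missing mass, with
$$\theta=\frac{\log(1/x)}{\log(2/x)}.$$

| Further rules | Defaults | $\theta^*$ |
|---|---|---|
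| $A\to aA\mid bA$ | none | $\theta$ |
| $A\to BA,\ \ B\to a\mid b$ | $B(a)$ | the root $\lambda$ of $x^{1-\lambda}(1+2^\lambda)=2$ |
| $A\to BA,\ \ B\to C,\ \ C\to a\mid b$ | $B(C(a))$ and $C(b)$ | $1$ |

Table 1: Three annotations of the same distribution on sentences.

To verify the table, note that a default for $A$ changes $P(t^d)$ only by a bounded factor. In the second row, $Z_d(\lambda)$ is a geometric series with ratio $x^{1-\lambda}(1+2^\lambda)/2$, so $\theta<\theta^*<1$. In the third row, $P(t^d)=(1-x)x^\ell$, so $Z_d(\lambda)$ is finite for every $\lambda<1$. There $\theta^*=1$, although $\theta\to0$ as $x\to1$.

The third grammar shows the mechanism clearly. Take any tree with $\ell$ words, and cut it at $B$ wherever an $a$ is wanted and at $C$ wherever a $b$ is wanted. If the defaults have weight one, this fragment generates exactly the wanted tree. So if EC contains both words and every sentence length found in HC, then $D=0$ is attainable. By (1), $\mathrm{ML}_\infty$ then gives probability *zero* to every unseen tree.

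The probability of this event is bounded away from zero. Take the largest $\ell$ with $nx^\ell\ge\Gamma$, where $\Gamma$ is a large constant. Then EC contains both words and all lengths below $\ell$ with probability at least $1/2$. Independently, HC has only such lengths with probability $(1-x^\ell)^m$, which is bounded below.

### 4.2. When Defaults Raise the Exponent

Call a nonterminal *rigid* if it is the root of only one tree. That tree has probability one, so rigid nonterminals behave like terminals. The *arity* of a rule is the number of occurrences of non-rigid nonterminals on its right-hand side. For non-rigid $A$ and $B$, let $\Lambda(\lambda)_{AB}$ be the sum of $P(r)^{1-\lambda}$ over the rules $r$ of arity one that lead from $A$ to $B$. We write $\rho$ for the spectral radius.

**Theorem 4.1** *We have $\theta^*>\theta$ if and only if $\rho(\Lambda(\theta))<1$. In that case, $\theta_d>\theta$ for an assignment $d$ whose defaults all have probability less than one.*

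The condition holds if there is no *linear recursion*, by which we mean no cycle of rules of arity one. For instance, it holds in Chomsky normal form if every nonterminal has at least two rules.

*Proof.* Suppose that $\rho(\Lambda(\theta))<1$. For each non-rigid $A\ne S$ that has a rule of arity zero, choose one such rule $r_A$, and let $d_A$ be the unique tree that starts with it. As $A$ is not rigid, $P(d_A)=P(r_A)<1$.

Disregard rigid subtrees, and also the finitely many parse trees whose first rule has arity zero. The *skeleton* of a tree is obtained by contracting the chains of rules of arity one and forgetting which rules of arity zero are used, while keeping their left-hand sides. The contribution of a given skeleton to $Z(\lambda)$ is a product of three kinds of factors:

- $P(r)^{1-\lambda}$ for each rule $r$ of arity at least two;
- an entry of $\sum_{i\ge0}\Lambda(\lambda)^i$ for each chain, possibly empty;
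- $\varphi_A(\lambda)=\sum_rP(r)^{1-\lambda}$ for each leaf $A$, where $r$ ranges over the rules of arity zero for $A$.

A skeleton with $\ell$ leaves has fewer than $3\ell$ factors of the first two kinds. There are finitely many different factors, and those that do not vanish identically are positive and continuous near $\theta$.

The contribution to $Z_d(\lambda)$ is the same, except that the term $P(r_A)^{1-\lambda}$ in $\varphi_A$ becomes $P(r_A)$. At $\lambda=\theta>0$, this multiplies every leaf factor by at most $1-\eta$, for some $\eta>0$. Choose $\eta'>0$ with $(1+\eta')^4(1-\eta)\le1$. By continuity, for small $\delta>0$, the contribution of each skeleton to $Z_d(\theta+\delta)$ is at most $(1+\eta')^{4\ell}(1-\eta)^\ell\le1$ times its contribution to $Z(\theta-\delta)$. The latter series converges, so $\theta_d\ge\theta+\delta$.

Conversely, suppose that $\rho(\Lambda(\theta))\ge1$. By the Perron–Frobenius theorem, $\sum_i(\Lambda(\theta)^i)_{AA}=\infty$ for some $A$. Given any $d$, take a tree $s$ with root $A$ that is larger than every default. Let $c$ range over the chains from $A$ to $A$. The trees $t=c_A\circ c\circ s$ are distinct, and pruning removes no spine rule of $c$, so $P(t^d)\le P(c)$. Therefore
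$$Z_d(\theta)\ge P(c_A)P(s)\sum_cP(c)^{1-\theta}=\infty,$$
and $\theta_d=\theta$. □

### 4.3. Families of Rare Trees

All our lower bounds use the following weighted form of pumping.

**Lemma 4.2** *Let $\theta_d<\lambda<1$. There is a set $\mathcal C$ of at least two loops that agree in their root label, their rule counts, and the number of rules preceding the site in preorder. Moreover, $P(c)=\gamma$ and $P(c^d)=\bar\gamma<1$ are constant on $\mathcal C$, and $|\mathcal C|\gamma\ge\bar\gamma^{\lambda}$.*

*Proof.* Choose $\lambda_0\in(\theta_d,\lambda)$ and put $w(f)=P(f)P(f^d)^{-\lambda_0}$.

We first show that the sum of $w$ over all loops is infinite. In a tree $t$ with root $A$, choose an $A$-node with no $A$-node below it. This writes $t=c\circ r(t_1,\dots,t_b)$, where $c$ is a loop or is trivial, $r$ is a rule, and the $t_i$ do not contain $A$. Whatever is pruned in these parts is also pruned in $t$. Hence
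$$w(t)\le w(c)\,P(r)^{1-\lambda_0}\,w(t_1)\cdots w(t_b).$$
If the sum over loops were finite, induction on the number of nonterminals available would give $Z_d(\lambda_0)<\infty$, a contradiction.

Now group the loops by root label, position of the site, rule counts of $c$ and rule counts of $c^d$. There are $h^{O(1)}$ classes of loops of size $h$. On each class $\mathcal C$, the map $c\mapsto c_A\circ c\circ s_A$ is injective, so (A2) gives $|\mathcal C|\gamma=O(z^{-h})$. The classes with $\bar\gamma=1$ thus contribute a finite amount to the sum. So do the classes with $|\mathcal C|\gamma<\bar\gamma^\lambda$, because for them
$$|\mathcal C|\gamma\,\bar\gamma^{-\lambda_0}\le(|\mathcal C|\gamma)^{1-\lambda_0/\lambda}=O\big(z^{-h(1-\lambda_0/\lambda)}\big).$$
Some other class must exist. As $\gamma\le\bar\gamma$, it satisfies $|\mathcal C|\ge\bar\gamma^{\lambda-1}>1$. □

Given such a set with root label $A$, and $\varepsilon\in(0,1)$ with $\lambda(1+\varepsilon)<1$, define the *family*
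$$F=\{c_A\circ c_1\circ\dots\circ c_j\circ s_A:\ c_1,\dots,c_j\in\mathcal C\},\qquad j=\left\lceil\frac{(1+\varepsilon)\log n}{\log(1/\bar\gamma)}\right\rceil .$$
Each $c_i$ occupies fixed places in the preorder list, so $|F|=|\mathcal C|^j=n^{O(1)}$. All members have the same size $L=\Theta(\log n)$ and the same probability $\xi$. For some constant $\kappa>0$,
$$(4)\qquad \xi\le\bar\gamma^{\,j}\le n^{-1-\varepsilon},\qquad P(F)\ge\kappa\, n^{-\lambda(1+\varepsilon)}.$$
We write $K=mP(F)$ for the expected number of held-out trees in $F$. It is at least a positive power of $n$.

**Corollary 4.3** *The missing mass is $\mu=n^{-\theta+o(1)}$.*

*Proof.* For $\lambda<\theta$, inequality (3) gives $\mathbb E\mu=O(n^{-\lambda})$. For $\lambda\in(\theta,1)$, take a family for the empty assignment. The expected mass of its members that occur in TB is at most $n\xi P(F)\le n^{-\varepsilon}P(F)$. Hence $\mu\ge P(F)/2$ w.h.p. Now let $\lambda\to\theta$ and $\varepsilon\to0$. □

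## 5. Properties of Held-Out Maximum Likelihood

### 5.1. The Exact Optimum Can Overfit

The upper bound rests on a deterministic statement about treebanks.

**Lemma 5.1** *Suppose that all trees in* HC *are derivable and that all defaults of $d$ occur in* EC. *For each $t$, let $\hat t$ be a fragment obtained by turning at most $\sigma$ default subtrees of $t$ into sites. Let $N$ be the total size of the trees in* HC, *and let $U$ be the total size of those for which $\hat t$ does not occur in* EC. *Then*
$$m\,D(\mathrm{ML}_\sigma)\le1+2U\log(N+1).$$

*Proof.* Call $t$ *matched* if $\hat t$ occurs in EC. Filling in the defaults recovers $t$ from $\hat t$. We may therefore define a weight function $\pi_0$ by setting $\pi_0(\hat t)=\mathit{rf}(t)$ for matched $t$ and $\pi_0(d_A)=1$ for each default. Let $\pi_1$ be the DOP\* weights for one shortest derivation per tree. Its nonzero values are at least $1/N$. Put
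$$\pi=\frac{N\pi_0+\pi_1}{N+1}.$$

A matched tree is derived by $\hat t$ followed by defaults. This derivation has length at most $\min(|t|,\sigma+1)$, so it is $\sigma$-short, and
$$p^\sigma_\pi(t)\ge \mathit{rf}(t)\Big(\frac N{N+1}\Big)^{|t|}\ge \mathit{rf}(t)\,e^{-|t|/N}.$$
For any other tree in HC, its chosen shortest derivation gives $p^\sigma_\pi(t)\ge(N+1)^{-2|t|}$. Summing over the $m$ held-out trees, we obtain
$$\sum_{t\in\mathrm{HC}}\log\frac{\mathit{rf}(t)}{p^\sigma_\pi(t)}\le1+2U\log(N+1).$$
The left side does not increase when $\pi$ is replaced by a maximizer, nor when $p^\sigma_\pi$ is then replaced by $p_\pi$. □

**Theorem 5.2** *Exact held-out maximum likelihood satisfies*
$$R(\mathrm{ML}_\infty)\le D(\mathrm{ML}_\infty)\le n^{-\theta^*+o(1)}.$$

*Proof.* Let $0<\lambda<\theta^*$ and choose $d$ with $\theta_d>\lambda$. W.h.p. the defaults occur in EC and the conclusion of Lemma 2.1 holds. Take $\hat t=t^d$. Apply (3) with an exponent between $\lambda$ and $\theta_d$. By Markov's inequality, w.h.p. at most $n^{1-\lambda}$ held-out trees are unmatched. Then $U=O(n^{1-\lambda}\log n)$ and $N=O(n\log n)$, and Lemma 5.1 gives $D=O(n^{-\lambda}\log^2n)$. □

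Combining this with Theorem 4.1 and Corollary 4.3 gives the following.

**Corollary 5.3** *If $\rho(\Lambda(\theta))<1$, and in particular if there is no linear recursion, then $\theta^*>\theta$ and*
$$R(\mathrm{ML}_\infty)/\mu\le n^{-(\theta^*-\theta)+o(1)}.$$

The ratio $R(\pi)/\mu$ is the mean of $p_\pi(t)/P(t)$ for a new tree $t$, conditioned on being unseen. By Markov's inequality, such a tree is w.h.p. underestimated by a power of $n$.

Cross-validation does not remove the effect. Assign to each position of TB, in advance, an extraction corpus consisting of at least a fixed fraction of the other positions. Score each tree by the derivations whose fragments occur in its own extraction corpus, and maximize the product of the scores with a single weight function. This includes leave-one-out likelihood. W.h.p. every extraction corpus contains all rules and all defaults. The two proofs above then apply with HC replaced by TB, if we put $\pi_0(\hat t)=\mathit{rf}(t)$ whenever some copy of $t$ is matched. Again $R\le n^{-\theta^*+o(1)}$.

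### 5.2. A Matching Lower Bound

We now show that, when $\theta^*<1$, no other use of the fragments achieves a better exponent than defaults do. We also show that any gain over $\theta$ needs fragments with many sites.

**Theorem 5.4**

*(a) If $\theta^*<1$, then $D(\pi)\ge n^{-\theta^*-o(1)}$ simultaneously for all weight functions $\pi$. Hence $D(\mathrm{ML}_\infty)=n^{-\theta^*+o(1)}$.*

*(b) Let $k_n=o(\log n)$. Then $D(\pi)\ge n^{-\theta-o(1)}$ simultaneously for all weight functions supported on fragments with at most $k_n$ sites.*

*Proof.* For a tree $s$ with root $A$, let $q_A(s)$ be the total probability under $\pi$ of its derivations from $A$. These numbers sum to at most one. For each $A\ne S$ we can therefore choose a tree $d^\pi_A$ that maximizes $q_A$.

For (a), fix $\lambda\in(\theta^*,1)$. The assignment $d^\pi$ depends on the data, so we first reduce to finitely many cases. For each assignment $d$, Lemma 4.2 supplies loops of some size $h(d)$. Let $V(d)$ be the set of assignments that have the same defaults of size at most $h(d)$ as $d$ has.

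For each $A$, take the one-point compactification of the discrete set of trees with root $A$, where the added point means "no default". The assignments form the product of these spaces, which is compact. The sets $V(d)$ are open and cover it, so finitely many of them suffice. It is thus enough to fix $d$ and consider all $\pi$ with $d^\pi\in V(d)$.

For (b), fix $\lambda\in(\theta,1)$ and let $d$ be empty.

In both cases, let $F$ be a family for $d$, $\lambda$ and a small $\varepsilon$, and let $h$ be the size of its loops. The *middle* of $t\in F$ is the context formed by the loops $c_i$ with $\varepsilon j/8<i\le(1-\varepsilon/8)j$. Its internal nodes are either *spine nodes* or *side nodes*. The subtree at a side node has size less than $h$.

In (a), the *core* of $t$ is its middle pruned by $d$, which is also its middle pruned by $d^\pi$. In (b), the *cores* of $t$ are the fragments obtained from its middle by turning at most $k_n$ side nodes into sites. Note that $(1-\varepsilon/4)(1+\varepsilon)\ge1+\varepsilon/2$, and that
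$$\sum_{i\le k_n}\binom Li=n^{o(1)},\qquad P_{\min}^{-hk_n}=n^{o(1)}.$$
In either case, $t$ therefore has $n^{o(1)}$ cores, each of probability at most $n^{-1-\varepsilon/2+o(1)}$.

The first two claims concern the treebank alone. Call a held-out tree $t\in F$ *isolated* if it meets three conditions:

- it occurs only once in HC;
- for no side node $v$ does another held-out tree agree with $t$ outside the subtree at $v$;
- none of its cores occurs in EC.

CLAIM 1 W.h.p., there are at least $K/2$ isolated trees.

*Proof.* Condition on a given held-out tree being $t\in F$. The context above a side node has probability at most $\xi P_{\min}^{-h}$. By (4), the first two conditions fail with probability $O(Ln^{-\varepsilon})$. The third fails with probability at most $n^{-\varepsilon/2+o(1)}$. So the expected number of non-isolated held-out trees in $F$ is $o(K)$. The number of all held-out trees in $F$ is binomial with mean $K\to\infty$. ◀

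Fix a middle index $i$ and a loop $c\in\mathcal C$. Arrange the members of $F$ with $c_i=c$ in an *array*, with rows indexed by $(c_1,\dots,c_{i-1})$ and columns by $(c_{i+1},\dots,c_j)$. There are $O(L)$ arrays.

CLAIM 2 There are constants $\eta>0$ and $b$ such that, w.h.p., each row and each column of each array contains at most $Kn^{-\eta}$ held-out trees, and no $b\times b$ subarray consists entirely of held-out trees.

*Proof.* A row or column contains at most a fraction $2^{-\varepsilon j/8}$ of $F$. Choose $\eta$ so small that this fraction is at most $n^{-2\eta}$ and $K\ge n^{2\eta}$. By the Chernoff bound, a given row or column violates the claim with probability at most $2^{-n^\eta}$ for large $n$. There are $n^{O(1)}$ rows and columns.

The expected number of full $b\times b$ subarrays, on arbitrary sets of rows and columns, is at most
$$O(L)\,|F|^{2b}(m\xi)^{b^2}\le n^{O(b)-\varepsilon b^2}.$$
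This tends to zero for a large constant $b$. ◀

Fix a treebank that satisfies both claims, and fix $\pi$. Let $v$ be a non-root node of $t$ with label $A$, and write $t=c\circ s$ at $v$. The derivations that cut $t$ at $v$ have total probability $u(c)\,q_A(s)$, where $u(c)$ depends only on $c$. Call $v$ *active* if this product is at least
$$\tau=\frac1{2mL}.$$
Let $X$ be the set of parse trees outside HC whose probability under $p_\pi$ is at least $\tau$. By (1),
$$(5)\qquad |X|\le2mL\,D(\pi).$$

CLAIM 3 At most $O\big(L(Kn^{-\eta}+|X|)\big)$ isolated trees have an active spine node in their middle.

*Proof.* Fix an array and a spine node of its loop $c_i$. There are $O(L)$ such choices. At this node, the factor $u$ depends only on the row and the factor $q_A$ only on the column. Sort the rows and columns by decreasing factor. If the node is active in one cell, it is then active in all cells above and to the left of that cell.

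By Claim 2, the first $b$ rows and the first $b$ columns contain at most $2bKn^{-\eta}$ held-out trees. Tile the array with $b\times b$ blocks, starting at the upper left corner. Any active cell outside those rows and columns lies in a block whose upper left diagonal neighbour is complete and entirely active. By Claim 2, that neighbour contains a tree outside HC, and this tree belongs to $X$. Different blocks have different neighbours, so there are at most $b^2|X|$ such active cells. ◀

CLAIM 4 At most $O(L|X|)$ isolated trees have an active side node whose subtree is not a default of $d^\pi$.

*Proof.* Let $t=c\circ s$ at such a node, with label $A$, and put $t'=c\circ d_A^\pi\ne t$. Then
$$p_\pi(t')\ge u(c)\,q_A(d^\pi_A)\ge u(c)\,q_A(s)\ge\tau .$$
Since $t$ is isolated, $t'\notin\mathrm{HC}$, so $t'\in X$. We can recover $t$ from $t'$, the preorder position of the node, and $s$. There are at most $L$ positions and a bounded number of trees $s$. ◀

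Now let $t$ be an isolated tree that is counted in neither Claim 3 nor Claim 4. We show that $p_\pi(t)\le1/(2m)$. The derivations that cut $t$ at an inactive node have total probability at most $L\tau=1/(2m)$.

Any other derivation makes no cut on the spine of the middle, so this spine lies within one of its fragments. In (a), that fragment omits only default subtrees from the middle, so it contains the core. In (b), it either has more than $k_n$ sites or contains a core. No core occurs in EC, so in both cases the fragment has weight zero.

Since $\mathit{rf}(t)=1/m$, inequality (1) shows that there are at most $6mD(\pi)$ such trees $t$. Together with Claims 1, 3 and 4 and inequality (5), this gives
$$K/2\le O(LKn^{-\eta})+O\big(mL^2D(\pi)\big).$$
The first term on the right is $o(K)$. Hence $D(\pi)$ is at least a constant times $P(F)/L^2$. By (4), the lower bounds follow on letting $\varepsilon\to0$ and letting $\lambda$ decrease to $\theta^*$ or $\theta$. Theorem 5.2 supplies the upper bound in (a). □

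The restriction $\theta^*<1$ is needed. For the third grammar of Table 1, the divergence is zero with probability bounded away from zero.

## 6. Properties of Shortest-Derivation Estimators

### 6.1. DOP\* Reserves Mass with the Correct Exponent

A large divergence does not by itself show that mass reaches unseen trees. For DOP\* we prove this directly, by recombining fragments of different held-out trees.

**Theorem 6.1** *For every treatment of ties, the weights $\pi$ of* DOP\* *satisfy $R(\pi)=n^{-\theta+o(1)}$.*

*Proof.* Let $M$ be the number of held-out trees that do not occur in EC. By (3), for every $\lambda_0<\theta$, w.h.p. $M\le n^{1-\lambda_0}$. Every other held-out tree $t$ is its own unique shortest derivation, so $p_\pi(t)\ge\mathit{rf}(t)$, as observed in [13]. Hence $R(\pi)\le M/m$, which proves the upper bound.

For the lower bound, fix a small $\varepsilon>0$. Choose $0<\lambda_0<\theta<\lambda$ with $\lambda(1+\varepsilon)<1$ and
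$$(6)\qquad(\lambda-\lambda_0)(1+\varepsilon)\le\frac{(1-\theta)\varepsilon}{4k}.$$
Let $F$ be a family for the empty assignment, $\lambda$ and $\varepsilon$. A *piece* of a tree is a fragment that occurs in it and has fewer than $k$ sites. A member of $F$ has $L^{O(1)}$ pieces. By Lemma 2.1, w.h.p. the shortest derivations of held-out trees consist of pieces.

CLAIM 1 Let $g$ have fewer than $k$ sites, with $P(g)\le n^{-\varepsilon/(2k)}$. Then $g$ occurs in a uniformly random member of $F$ with probability $O(Ln^{-(1-\theta)\varepsilon/(4k)})$, uniformly in $g$.

*Proof.* Fix the preorder position of the occurrence, for which there are at most $L$ choices. A parse tree with this occurrence consists of a context whose site has that position, the fragment $g$, and fewer than $k$ subtrees.

The sum of $P(c)^{1-\lambda_0}$ over these contexts is bounded by a constant, because $c\mapsto c\circ s_A$ is injective on them and $Z(\lambda_0)<\infty$. The same holds for each subtree, by means of $s\mapsto c_A\circ s$. Thus the sum of $P(t)^{1-\lambda_0}$ over the members of $F$ that contain $g$ is $O(L\,P(g)^{1-\lambda_0})$. The required probability is this sum multiplied by $\xi^{\lambda_0}/P(F)$. By (4), that factor is $O(n^{(\lambda-\lambda_0)(1+\varepsilon)})$. Now apply (6). ◀

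Let $J$ be the set of held-out positions $i$ whose tree $t_i$ lies in $F$. W.h.p., $K/2\le|J|\le2K$. For $\ell\le k$, call a tuple in $J^\ell$ *bad* if it repeats a position or if one of the following holds:

1. Pieces of its trees, one from each, compose to a parse tree of probability $\xi$ that occurs in TB at a position outside the tuple.
2. One of its trees has a piece $g$ with $P(g)\le n^{-1-\varepsilon/2}$ that occurs in EC.
3. Two of its trees share a piece $g$ with $P(g)\le n^{-\varepsilon/(2k)}$.

CLAIM 2 For some $\eta>0$, w.h.p. the fraction of bad tuples in $J^\ell$ is at most $n^{-\eta}$ for every $\ell\le k$.

*Proof.* Condition on $J$, with $K/2\le|J|\le2K$. The trees remain independent. Those at positions in $J$ are uniform on $F$, the other held-out trees are conditioned to avoid $F$, and EC is unaffected.

A uniformly random tuple repeats a position with probability $O(1/K)$. For a tuple of distinct positions, a fixed tree of probability $\xi$ occurs outside the tuple with probability at most
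$$\frac{|J|}{|F|}+\frac{n\xi}{1-P(F)}=O(n^{-\varepsilon}).$$
Here $P(F)\to0$ because $L\to\infty$. Condition 1 thus has probability at most $L^{O(1)}n^{-\varepsilon}$. Condition 2 has probability at most $L^{O(1)}n^{-\varepsilon/2}$. For condition 3, fix one of the two trees and apply Claim 1 to each of its pieces. The expected fraction of bad tuples is therefore at most a negative power of $n$, and Markov's inequality completes the proof. ◀

None of these events depends on the ties. Assume that they all hold, and fix any treatment of ties.

The *type* of a derivation lists, for each fragment in order, its root label, the sequence of its site labels, and its rule counts. The derivations of length at most $k$ of members of $F$ have $T=L^{O(1)}$ types. Some type, of length $\ell$ say, receives a total count $K'\ge|J|/T$ from the positions in $J$. Normalize these counts to a probability distribution $\nu$ on pairs consisting of a position and a derivation. Each position has probability at most $1/K'\le T/|J|$.

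Draw $\ell$ pairs independently from $\nu$, and let $g_a$ be the $a$-th fragment of the $a$-th derivation. Because the types agree, $\langle g_1,\dots,g_\ell\rangle$ is a derivation of a parse tree $t'$ with $P(t')=\xi$. The tuple of positions $(i_1,\dots,i_\ell)$ is bad with probability at most $T^kn^{-\eta}=o(1)$.

CLAIM 3 If the tuple is not bad, then $t'\notin\mathrm{TB}$.

*Proof.* Suppose that $t'\in\mathrm{TB}$. As condition 1 fails, $t'=t_{i_a}$ for some $a$. The fragment $g_a$ occurs in EC and condition 2 fails, so $P(g_a)>n^{-1-\varepsilon/2}$. By (4), the probabilities of the other fragments multiply to less than $n^{-\varepsilon/2}$. Hence $P(g_b)\le n^{-\varepsilon/(2k)}$ for some $b\ne a$. But $g_b$ is a piece of both $t_{i_b}$ and $t'=t_{i_a}$, so condition 3 holds, a contradiction. ◀

It remains to compare this experiment with DOP\*. Let $\nu_a$ be the distribution of $g_a$. The DOP\* count of a fragment $g$ is at least $K'\nu_a(g)$. The fragments with root $S$ have total count $m$, and all other fragments together have total count at most $kM\le kn^{1-\lambda_0}$. Therefore
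$$\prod_{a=1}^\ell\pi(g_a)\ \ge\ \frac{K'}m\left(\frac{K'}{kn^{1-\lambda_0}}\right)^{\ell-1}\prod_{a=1}^\ell\nu_a(g_a).$$
Sum this over the derivations whose tree is unseen. By Claim 3, the last product sums to $1-o(1)$. Since $K'\ge n^{1-\lambda(1+\varepsilon)-o(1)}$, we obtain
$$R(\pi)\ge n^{-\lambda(1+\varepsilon)-k(\lambda(1+\varepsilon)-\lambda_0)-o(1)}.$$
The constant $k$ does not depend on $\varepsilon$. By (6), the exponent tends to $-\theta$ as $\varepsilon\to0$. □

### 6.2. The Threshold on Derivation Length

**Theorem 6.2** *Let $\sigma_n$ be a deterministic sequence of slacks.*

*(a) If $\sigma_n=o(\log n)$, then $D(\mathrm{ML}_{\sigma_n})=n^{-\theta+o(1)}$.*

*(b) If $\rho(\Lambda(\theta))<1$ and $\sigma_n\ge\delta\log n$ for some $\delta>0$, then there is an $\eta>0$ such that w.h.p.*
$$R(\mathrm{ML}_{\sigma_n})\le D(\mathrm{ML}_{\sigma_n})\le n^{-\theta-\eta}.$$

*Proof.* (a) The upper bound follows from Lemma 5.1 with $\hat t=t$, as in the proof of Theorem 5.2. By Lemma 2.1, w.h.p. every $\sigma_n$-short derivation of a held-out tree has length at most $k+\sigma_n$. Its fragments then have $o(\log n)$ sites, and Theorem 5.4(b) gives the lower bound.

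(b) Take $d$ from Theorem 4.1, and let $\beta<1$ be the largest probability of a default. Put $\sigma=\lfloor\delta\log n\rfloor$. Obtain $\hat t$ by pruning the first $\sigma$ maximal default subtrees of $t$, or all of them if there are fewer. Then either $\hat t=t^d$ or $P(\hat t)\ge\beta^{-\sigma}P(t)$. As in (3), for $\lambda_1<\theta_d$ and $\lambda_2<\theta$, a held-out tree is unmatched with probability at most
$$(n-m)^{-\lambda_1}Z_d(\lambda_1)+\big((n-m)\beta^{-\sigma}\big)^{-\lambda_2}Z(\lambda_2).$$
Choose $\lambda_1>\theta$, and choose $\lambda_2$ so close to $\theta$ that $\lambda_2(1+\delta\log(1/\beta))>\theta$. The bound is then $O(n^{-\theta-2\eta})$ for some $\eta>0$ with $\theta+2\eta<1$. Markov's inequality and Lemmas 2.1 and 5.1 give the result. □

The slack cannot safely be chosen by maximizing the same held-out objective. Its optimum is nondecreasing in $\sigma$, so maximizing over both $\sigma$ and $\pi$ yields a maximizer of the full held-out likelihood.

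## 7. Conclusions

Separating the extraction corpus from the held-out corpus is not enough to prevent a DOP model from memorizing its data. For PCFG sources satisfying (A1)–(A3) and having no linear recursion, the exact held-out optimum reserves a polynomially small fraction of the missing mass. DOP\* reserves the missing mass up to a factor $n^{o(1)}$ on every source satisfying (A1)–(A3). Its restriction to short derivations thus has a statistical role: it excludes the fragments with many sites that are needed to store most of the rare trees. When $\theta^*>\theta$, this protection is lost once the slack is of order $\log n$.

These results concern the total mass of unseen trees and the fit to the held-out corpus. They do not determine parsing accuracy. For the likelihood estimators, our lower bounds apply to the divergence, and we have bounded the reserved mass only from above. Whether the two always have the same exponent when $\theta^*<1$ is open. It also remains to find out whether local optimization by Inside-Outside reaches weights that overfit as the global optimum does.
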